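# Exact Coupling Thresholds for the Signed Derivative with Varying Gains

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider how much cross-coupling between controls can be tolerated by a learner that knows only the signed derivative of a system. Kolter and Ng analyze Jacobians $D(S+E)$, where $S$ is a known sign matrix, $\|E\|_2\le\epsilon$, and $D$ is one fixed positive diagonal matrix. We let the entries of $D$ vary in $[1,\kappa]$ with the state and the noise, and find the exact limit for realizable one-step tracking with bounded linear policies and one tracked state per control. It is the larger of $(\kappa+1)/\sqrt{2\kappa^2+2}$ and $0.786\ldots$, the inverse square root of the golden ratio. Below this value, any mean squared error per control is reached in a number of steps independent of the number $m$ of controls. Above it, every algorithm needs $e^{\Omega(m)}$ steps on some smooth system, even if it is told the true Jacobian after each step. We also find the exact threshold for deterministic learners and, for constant policies, the thresholds of the signed derivative update and the true policy gradient. The last two tend to zero as $\kappa$ grows.**

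## I. Introduction

In this paper we consider the limits of policy search with qualitative knowledge of the dynamics. Kolter and Ng [8] replace the Jacobians in the policy gradient by a fixed matrix $S$ of signs, and call the resulting algorithm PGSD. Their analysis writes each Jacobian as $D(S+E)$ with $\|E\|_2\le\epsilon$. Under further technical assumptions, it bounds the final cost by $\kappa(D)\eta+O(\epsilon)$, where $\eta$ is the cost reached by the true gradient. The unknown gains $D$ do little harm there because a fixed $D$ can be absorbed into the cost function.

Gains are rarely fixed, however. The effect of steering on a car changes with its speed and with the grip of the road, although the direction of the effect does not. We therefore ask how large the coupling $\epsilon$ may be when each gain can move within $[1,\kappa]$ from step to step. We study the case in which unknown magnitudes seem least important: the effect of a control is seen after one step, controls are not penalized, and some linear policy tracks perfectly.

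In this setting the question has an exact answer for four kinds of learner.

| Learner | Threshold for $\epsilon$ | $\kappa=10$ | $\kappa=100$ | $\kappa\to\infty$ |
|---|---|---|---|---|
| True policy gradient | $\epsilon_{\rm PG}=1/\sqrt{1+\kappa^2}$ | 0.100 | 0.010 | 0 |
| PGSD | $\epsilon_{\rm SD}=2\sqrt\kappa/(1+\kappa)$ | 0.575 | 0.198 | 0 |
| Best deterministic | $\epsilon_{\rm det}=(\kappa+1)/\sqrt{2\kappa^2+2}$ | 0.774 | 0.714 | 0.707 |
| Best randomized | $\epsilon^\star=\max\{\epsilon_{\rm det},\epsilon_{\rm gold}\}$ | 0.786 | 0.786 | 0.786 |

Here
$$\epsilon_{\rm gold}=\sqrt{\tfrac{\sqrt5-1}{2}}$$
is the positive root of $\epsilon^2(1+\epsilon^2)=1$. The first two rows are thresholds for global convergence with constant policies, in the worst case over the number $m$ of controls. The last two are our main results. They separate learning in a number of steps independent of $m$ from learning that needs $e^{\Omega(m)}$ steps. We make no claim exactly at a threshold.

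PGSD can therefore be improved greatly when gains vary, and the last row says where all improvement ends. Two further conclusions follow. Once $\kappa$ exceeds about $8.35$, random exploration strictly raises the threshold. In that range, moreover, observing only the *sign* of each tracking error gives the same threshold as observing the errors and the true Jacobian.

Section II sets up the problem and derives our algorithm. Section III proves its guarantees, and Section IV constructs the matching hard examples. We discuss earlier work in Section V and conclude in Section VI.

## II. The Balanced Search Algorithm

### A. Preliminaries and Notation

At each time $t=1,\dots,T$ the learner sees a state $s_t$, applies a control $u_t\in\mathbb R^m$, and observes a tracking error $y_t=F_t(u_t)\in\mathbb R^m$. The cost is $\|y_t\|^2$. The state and the unknown map $F_t$ may depend arbitrarily on the past and on process noise, so the data can be a single trajectory of an MDP. The learner's random draws at time $t$ are independent of the past, $s_t$ and $F_t$.

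Fix known constants $\epsilon\in[0,1)$ and $\kappa\ge1$. We speak of an *$(\epsilon,\kappa)$-system* if each $F_t$ is continuously differentiable and
$$F_t'(u)=D_t\,(I+E_t(u)),\qquad \|E_t(u)\|_2\le\epsilon\quad\text{for all }u,\tag{1}$$
where $D_t$ is diagonal, has entries in $[1,\kappa]$, and does not depend on $u$. This is the hypothesis of [8] at lag one, with $S=I$ and a varying $D$. Theorems 1 and 2 extend to any signed derivative in which every control is dominant for some state: keep one such state per control, and flip signs as needed.

Policies are linear, $u=\theta^T\phi(s)$, where $\|\phi(s)\|\le1$ and the columns of $\theta\in\mathbb R^{k\times m}$ lie in the unit ball. The case $k=1$, $\phi\equiv1$ gives the *constant* policies, for which we identify $\theta$ with $u$. For a fixed comparison policy $\theta^\star$ put $u_t^\star=\theta^{\star T}\phi(s_t)$, and define
$$\mathrm{Err}=\frac1{mT}\sum_{t=1}^T\mathbb E\|u_t-u_t^\star\|^2,\qquad \eta=\frac1{mT}\sum_{t=1}^T\mathbb E\|F_t(u_t^\star)\|^2 .$$
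The system is *realizable* if $F_t(u_t^\star)=0$ for all $t$.

We write $G_t=D_t^{-1}F_t$ for the unscaled error and $c_t(u)=G_t(u)-(u-u_t^\star)$ for the coupling term. By (1), $c_t$ is $\epsilon$-Lipschitz, so
$$\|c_t(u)\|\le\epsilon\|u-u_t^\star\|+\|F_t(u_t^\star)\|.\tag{2}$$
In a realizable system, the average cost per control therefore lies between $(1-\epsilon)^2\mathrm{Err}$ and $4\kappa^2\mathrm{Err}$.

We will use the following form of the Kantorovich inequality [5]. If $D$ is diagonal with entries in $[d,Kd]$, where $d>0$, then
$$\langle x,Dx\rangle\ge\frac{2\sqrt K}{1+K}\,\|x\|\,\|Dx\|.\tag{3}$$
Indeed, $(D-d)(Kd-D)\succeq0$ gives $(1+K)d\langle x,Dx\rangle\ge\|Dx\|^2+Kd^2\|x\|^2\ge2\sqrt K\,d\,\|x\|\|Dx\|$. The same proof applies to a weighted Euclidean inner product.

### B. Balancing and Probing

Suppose that after each step we obtain a reading $r$ which determines the unscaled error of control $i$ up to a relative uncertainty $\lambda<1$. That is, the error lies in the interval $I_r$ with endpoints $(1-\lambda)r$ and $(1+\lambda)r$. If the control was really off by $x$, the squared coupling term in that coordinate must be at least
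$$h(x,r)=\operatorname{dist}(x,I_r)^2=\big(|x-r|-\lambda|r|\big)_+^2 .$$

In a realizable system, the true policy never needs more than a fraction $\epsilon^2$ of its total squared offset to explain the readings. On the other hand, given any distribution over candidate policies, we can choose the control so that every reading forces the candidates to use on average a fraction at least
$$\rho=\frac1{1+\lambda^2}.$$
We call this *balancing*. When $\epsilon^2<\rho$, it separates the true policy from the others.

There are two ways to get readings. The size of $y_i$ gives one with $\lambda=\mu$, where
$$\mu=\frac{\kappa-1}{\kappa+1}.$$
This leads to the condition $\epsilon^2<1/(1+\mu^2)$, which is $\epsilon<\epsilon_{\rm det}$. Alternatively, we can ask how far control $i$ alone must move to reverse the sign of $y_i$. This distance does not involve $D_t$, and the relevant slope lies in $[1-\epsilon,1+\epsilon]$, so $\lambda=\epsilon$. The condition becomes $\epsilon^2<1/(1+\epsilon^2)$, which is $\epsilon<\epsilon_{\rm gold}$. We cannot measure this distance, since $F_t$ changes at every step, but rare random *probes* give unbiased estimates of what we need.

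Let $B=2/(1-\lambda)$, and let $\operatorname{clip}$ denote projection onto $[-B,B]$.

**Algorithm 1** Balanced Search

**Input:** a mode, either *plain* ($\lambda=\mu$, $q=0$) or *probing* ($\lambda=\epsilon$, $0<q<1$); a step size $\alpha$; a finite subset $\mathcal N$ of the unit ball of $\mathbb R^k$.

**Initialize** $p_1,\dots,p_m$ to the uniform distribution on $\mathcal N$.

**Repeat**, for all $i$ in parallel:

1. Let $a_i$ be the balanced point (Lemma 1) of $w^T\phi(s_t)$, where $w\sim p_i$.
2. Independently, let $\xi_i$ be uniform on $[-B,B]$ with probability $q$, and $0$ otherwise. Apply $u_t=a-\xi$ and observe $y=y_t$.
3. For each $w\in\mathcal N$, put $x=a_i-w^T\phi(s_t)$ and
$$\ell_i(w)=\begin{cases}h\big(x,\operatorname{clip}(\frac{\kappa+1}{2\kappa}y_i)\big)-\rho x^2&\text{(plain)},\\[3pt](1-\rho)x^2+\frac{2B}{q}\,1\{\xi_iy_i>0\}\operatorname{sign}(\xi_i)\,\partial_rh(x,\xi_i)&\text{(probing)}.\end{cases}$$
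4. Multiply $p_i(w)$ by $e^{-\alpha\ell_i(w)}$ and normalize.

The plain mode is deterministic. The probing mode uses only the signs of the errors, and does not use $\kappa$.

### C. Formal Derivation of the Update

We first record some bounds. For $|x|\le2$ and $|r|\le B$ we have $\sqrt{h(x,r)}\le|x-(1-\lambda)r|\le4$. Since $\sqrt h$ is $1$-Lipschitz in $x$ and $2$-Lipschitz in $r$,
$$h\le16,\qquad|\partial_xh|\le8,\qquad|\partial_rh|\le16\ \ (r\ne0).\tag{4}$$
Also, $h(x,\operatorname{clip}r)\le h(x,r)$ for $|x|\le2$ and all $r$. This is because, for $|r|\ge B$, the near endpoint of $I_r$ has absolute value at least $2$ and recedes as $|r|$ grows.

*Lemma 1:* Let $Y$ take finitely many values in $[-1,1]$. There is a *balanced point* $a\in[-1,1]$ such that
$$\mathbb E\,h(a-Y,r)\ge\rho\,\mathbb E(a-Y)^2\qquad\text{for every }r\in\mathbb R .$$

*Proof:* Let $A_\pm(a)=\inf_{\pm r\ge0}\mathbb E\,h(a-Y,r)$. Both $\sqrt{A_+}$ and $\sqrt{A_-}$ are $1$-Lipschitz. Since $1-Y\ge0$, we have $A_-(1)=\mathbb E(1-Y)^2\ge A_+(1)$. Similarly $A_+(-1)\ge A_-(-1)$. Let $a$ be the least point of $[-1,1]$ with $A_+(a)=A_-(a)$, and put $X=a-Y$. It suffices to show that, for all $r\ge0\ge r'$,
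$$\max\{\mathbb E\,h(X,r),\ \mathbb E\,h(X,r')\}\ge\rho\,\mathbb EX^2.$$

This is immediate if $r$, $r'$ or $X$ is zero. Otherwise let $Z\in I_r$ and $Z'\in I_{r'}$ be the points nearest to $X$, and regard $X,Z,Z'$ as vectors in $L^2$. The ratio $-Z'/Z$ is positive and varies by a factor of at most $K=(\frac{1+\lambda}{1-\lambda})^2$. By (3), the angle between $Z$ and $-Z'$ is at most
$$\beta=\arccos\frac{1-\lambda^2}{1+\lambda^2}.$$
So $Z$ and $Z'$ make an angle of at least $\pi-\beta$, and one of them makes an angle of at least $(\pi-\beta)/2$ with $X$. Its squared distance from $X$ is at least $\cos^2(\beta/2)\,\mathbb EX^2=\rho\,\mathbb EX^2$. ■

The next lemma shows that many controls can be probed at once, although their probes interfere with one another. We drop the index $t$ and condition on the past, $s_t$ and $F_t$.

*Lemma 2:* In either mode there are random variables $r_1,\dots,r_m\in[-B,B]$ such that, with $x=a_i-w^T\phi(s)$,
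$$\mathbb E\,\ell_i(w)=\mathbb E\,h(x,r_i)-\rho x^2\quad\text{for all }w\in\mathcal N,\tag{5}$$
$$(1-q)\sum_{i=1}^m\mathbb E\,h(a_i-u_i^\star,r_i)\le\mathbb E\|c(u)\|^2.\tag{6}$$
In the probing mode, also
$$\mathbb E\big[1\{\xi_i\ne0\}\operatorname{sign}y_i\big]=\frac qB\,\mathbb E\,r_i.\tag{7}$$
These statements hold for any $a\in[-1,1]^m$, balanced or not.

*Proof:* In the plain mode let $\tilde r_i=\frac{\kappa+1}{2\kappa}y_i$ and $r_i=\operatorname{clip}\tilde r_i$. Then (5) is the definition of $\ell_i$. The interval $I_{\tilde r_i}$ has endpoints $y_i/\kappa$ and $y_i$, so it contains $G_i(a)$. Hence $h(a_i-u_i^\star,r_i)\le c_i(a)^2$, which gives (6).

In the probing mode let $\xi^{(i)}$ be $\xi$ with its $i$th entry set to zero, and let $e_i$ be the $i$th basis vector. By (1), the function
$$f_i(\tau)=G_i(a-\xi^{(i)}-\tau e_i)$$
has slope in $[-1-\epsilon,-1+\epsilon]$. It therefore has a unique zero $\tilde r_i$, and $f_i(0)\in I_{\tilde r_i}$. Put $r_i=\operatorname{clip}\tilde r_i$.

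The variable $\tilde r_i$ is independent of $\xi_i$, and $\operatorname{sign}y_i=\operatorname{sign}(\tilde r_i-\xi_i)$. Averaging over $\xi_i$ gives (7). Moreover, $\xi_iy_i>0$ exactly when $\xi_i$ lies strictly between $0$ and $\tilde r_i$. The second term of $\ell_i(w)$ thus averages to $\int_0^{r_i}\partial_rh(x,\tau)\,d\tau=h(x,r_i)-x^2$, which gives (5).

Finally, $f_i(0)\in I_{\tilde r_i}$ implies $h(a_i-u_i^\star,r_i)\le c_i(a-\xi^{(i)})^2$. By independence,
$$(1-q)\,\mathbb E\,c_i(a-\xi^{(i)})^2=\mathbb E\big[1\{\xi_i=0\}\,c_i(u)^2\big]\le\mathbb E\,c_i(u)^2 .$$
Summing over $i$ gives (6). ■

## III. Theoretical Results

The coupling can make any single control look wrong for a long time, so we cannot show that each distribution $p_i$ succeeds separately. Instead we bound the regret of each one and add up the bounds. Only then do we use (2), which limits the coupling in all coordinates together. Below, $C$ is an absolute constant.

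*Theorem 1:* Use the plain mode with $\epsilon<\epsilon_{\rm det}$, or the probing mode with $\epsilon<\epsilon_{\rm gold}$, so that $\gamma=\rho-\epsilon^2>0$. For every $\delta\in(0,1]$ the parameters of Algorithm 1 can be chosen so that, on every $(\epsilon,\kappa)$-system and for every comparison policy,
$$\mathrm{Err}\le\delta+\frac{10\,\eta}{\gamma^2}\qquad\text{whenever}\qquad T\ge\frac{Ck}{(\gamma\delta)^{j}}\log\frac{2}{\gamma\delta}.$$
Here $j=2$ in the plain mode and $j=3$ in the probing mode.

The bound does not involve $m$, and it has no additive $O(\epsilon)$ term. In the probing mode it does not involve $\kappa$ either.

*Proof:* Let $\nu=\gamma\delta/200$, and let $\mathcal N$ be a $\nu$-net of the unit ball with at most $(3/\nu)^k$ points. In the plain mode $|\ell_i|\le16$, and we put $V=256$. In the probing mode take $q=\nu$. There $B\le10$, so (4) gives $|\ell_i|\le4+(320/\nu)1\{\xi_i\ne0\}$, and we put $V=325^2/\nu$. In both modes the conditional second moment of $\ell_i(w)$ is at most $V$. Take $\alpha=\nu/V$, so that $\alpha|\ell_i|\le1$. For suitable $C$, the hypothesis gives $T\ge V\nu^{-2}\log|\mathcal N|$.

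Fix $i$ and $w\in\mathcal N$. We compare the unnormalized weight of $w$ with the total weight, using $e^{-z}\le1-z+z^2$ for $|z|\le1$. This gives the usual bound for exponential weights,
$$-\sum_t\ell_{t,i}(w)\le\frac{\log|\mathcal N|}\alpha-\sum_t\langle p_{t,i},\ell_{t,i}\rangle+\alpha\sum_t\langle p_{t,i},\ell_{t,i}^2\rangle .$$
By (5) and Lemma 1, $\mathbb E\langle p_{t,i},\ell_{t,i}\rangle\ge0$. The expectation of the right side is therefore at most $2\nu T$.

Choose $w$ within $\nu$ of the $i$th column of $\theta^\star$, and put $x_t=a_t-u_t^\star$. By (4), $h(x,r)-\rho x^2$ is $12$-Lipschitz in $x$ on $[-2,2]$. Applying (5) again,
$$\frac1T\sum_t\mathbb E\big[\rho x_{t,i}^2-h(x_{t,i},r_{t,i})\big]\le14\nu .$$
We average over $i$ and use (6) to obtain
$$\frac{(1-q)\rho}{mT}\sum_t\mathbb E\|x_t\|^2\le14\nu+\frac1{mT}\sum_t\mathbb E\|c_t(u_t)\|^2 .$$

Each probe has conditional mean zero and variance $qB^2/3\le34\nu$, so $\frac1{mT}\sum_t\mathbb E\|x_t\|^2\ge\mathrm{Err}-34\nu$. Squaring (2) gives
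$$\|c_t(u_t)\|^2\le(\epsilon^2+\gamma/4)\|u_t-u_t^\star\|^2+(5/\gamma)\|F_t(u_t^\star)\|^2 .$$
Since $(1-q)\rho\ge\rho-\gamma/4$, we conclude that $(\gamma/2)\,\mathrm{Err}\le48\nu+5\eta/\gamma$. This proves the claim. ■

Algorithm 1 stores a net whose size is exponential in the number of features, and its controls are not themselves linear in the features. A much simpler method covers most of the range. It is the sign update that Kolter and Ng used for their jumping robot, applied only to the probed controls.

*Theorem 2:* Let $\epsilon<1/\sqrt2$, $\gamma=1-2\epsilon^2$ and $\delta\in(0,1]$. Take $q=\gamma\delta/200$, $T\ge q^{-3}$ and $\alpha=(qT)^{-1/2}$. Starting from $\theta=0$, apply $u_t=\theta^T\phi(s_t)-\xi$ with $\xi$ drawn as in the probing mode. Update each column by
$$\theta_i\leftarrow\theta_i-\alpha\,1\{\xi_i\ne0\}\operatorname{sign}(y_i)\,\phi(s_t),$$
and project it onto the unit ball. Then $\mathrm{Err}\le\delta$ on every realizable $(\epsilon,\kappa)$-system, for all $m$, $k$ and $\kappa$.

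*Proof:* Let $x_t=\theta^T\phi(s_t)-u_t^\star$ at time $t$. Telescoping $\|\theta_i-\theta_i^\star\|^2$ and using (7) gives
$$\frac qB\sum_t\mathbb E\,x_{t,i}r_{t,i}\le\frac1{2\alpha}+\frac{\alpha qT}2=\sqrt{qT}.$$
Since $B\le10$, the time average of $2\,\mathbb E\,x_{t,i}r_{t,i}$ is at most $20q$.

With $\lambda=\epsilon$ we have $h(x,r)\ge(1-\epsilon^2)(x^2-2xr)$. Indeed, if $|x-r|\le\epsilon|r|$ the right side is nonpositive, and otherwise the difference of the two sides is $(\epsilon|x-r|-|r|)^2$. Combining this with (6), (2) and the variance of the probes,
$$(1-q)(1-\epsilon^2)(\mathrm{Err}-34q-20q)\le\epsilon^2\,\mathrm{Err}.$$
Hence $(\gamma/2)\,\mathrm{Err}\le54q$. ■

## IV. Hard Examples

All examples in this section are realizable with constant policies. We use two classical results:

- *Kirszbraun's theorem* [7]: an $L$-Lipschitz map from a subset of Euclidean $\mathbb R^m$ into $\mathbb R^m$ has an $L$-Lipschitz extension to all of $\mathbb R^m$.
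- *Hoeffding's inequality* [6]: if the $W_i$ are independent and $|W_i-\mathbb EW_i|\le b_i$, then $\Pr[\sum_i(W_i-\mathbb EW_i)\le-z]\le\exp(-z^2/(2\sum_ib_i^2))$ for $z>0$.

*Lemma 3:* Let $c^0:\mathbb R^m\to\mathbb R^m$ be affine and $\epsilon$-Lipschitz, let $v\in\mathbb R^m$ and $\tau>0$, and put
$$U=\{u:\ \|c^0(u)\|+3\tau\le\epsilon\|u-v\|\}.$$
There is a smooth $\epsilon$-Lipschitz map $c$ with $c(v)=0$ that equals $c^0$ on a neighborhood of $U$.

*Proof:* If $u'$ is within $\tau$ of $U$ and $v'$ is within $\tau$ of $v$, then
$$\|c^0(u')\|\le\epsilon\|u'-v'\|+3\epsilon\tau-3\tau<\epsilon\|u'-v'\|.$$
So these two neighborhoods are disjoint, and the map equal to $c^0$ on the first and to $0$ on the second is $\epsilon$-Lipschitz. Extend it by Kirszbraun's theorem. Then convolve with a smooth, even probability density supported in the ball of radius $\tau/2$. This preserves the Lipschitz bound and reproduces affine maps. ■

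*Lemma 4:* Fix $u\in\mathbb R^m$ and $g\in(0,1]$, and let $M=m+\|u\|^2$. Let $v$ be uniform on $\{\pm1\}^m$. Let $W_1,\dots,W_m$ be independent of one another, with
$$\mathbb EW_i\ge\tfrac g2(1+u_i^2),\qquad|W_i-\mathbb EW_i|\le1+3|u_i|.$$
With probability at least $1-2e^{-g^2m/320}$, both $\sum_iW_i\ge gM/4$ and $\|u-v\|^2\ge m/4$.

*Proof:* We have $\sum_i(1+3|u_i|)^2\le10M$, so the first inequality fails with probability at most $e^{-g^2M/320}$. For each $i$, one of the two values of $v_i$ gives $|u_i-v_i|\ge1$. The second inequality therefore fails with probability at most $e^{-m/8}$. ■

### A. A System That No Algorithm Can Learn Quickly

The idea is to correlate the gains with the unknown optimal control, so that the gains and the coupling together cancel all evidence of it. Wherever the learner looks, it sees a decoupled linear system with additive noise, whose best control is $u=0$.

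*Theorem 3:* Let $\epsilon^\star<\epsilon<1$. Put $\lambda_0=\min\{\epsilon,\mu\}$ and $g=\epsilon^2-1/(1+\lambda_0^2)$, which is positive. For all $m$ and $T$ and every randomized learner, there is a realizable $(\epsilon,\kappa)$-system with smooth i.i.d. maps $F_t$ and optimal control $v\in\{\pm1\}^m$ such that
$$\Pr\big[\|u_t-v\|^2\ge m/4\text{ for all }t\le T\big]\ge1-2Te^{-g^2m/320}.$$
This holds even if the learner is told all derivatives of $F_t$ at $u_t$ after each step.

*Proof:* Define $\lambda>0$ by $\lambda^2=\lambda_0^2-g/2$. This is possible because $g<1-1/(1+\lambda_0^2)\le\lambda_0^2$. With $\rho=1/(1+\lambda^2)$ we have
$$\epsilon^2-\rho\ge g/2,\qquad\epsilon^2-\lambda^2\ge g/2.\tag{8}$$

We first construct the system. For $v,\sigma\in\{\pm1\}^m$ let
$$\Lambda=\operatorname{diag}(1+\lambda\sigma_iv_i),\qquad c^0(u)=\Lambda(u-\lambda\rho\sigma)-(u-v).$$
The map $c^0$ is affine and $\lambda$-Lipschitz. Apply Lemma 3 with $\tau=g/36$ to obtain a set $U_{v,\sigma}$ and a map $c$, and define
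$$F_{v,\sigma}(u)=(1+\lambda)\Lambda^{-1}\big(u-v+c(u)\big).$$
The diagonal entries of $(1+\lambda)\Lambda^{-1}$ are $1$ or $\frac{1+\lambda}{1-\lambda}\le\kappa$. Thus (1) holds everywhere, and $F_{v,\sigma}(v)=0$. On a neighborhood of $U_{v,\sigma}$,
$$F_{v,\sigma}(u)=(1+\lambda)(u-\lambda\rho\sigma),\tag{9}$$
which does not depend on $v$. The system is $F_t=F_{v,\sigma_t}$, with the $\sigma_t$ independent and uniform.

Next we show that any fixed $u$ is very likely to lie in $U_{v,\sigma}$ when $v$ and $\sigma$ are independent and uniform. Since $1-\lambda^2\rho=\rho$, we have $c_i^0(u)=\rho v_i+\lambda\sigma_i(v_iu_i-\rho)$. Put $W_i=\epsilon^2(u_i-v_i)^2-c_i^0(u)^2$. Expanding,
$$W_i=(\epsilon^2-\rho)+(\epsilon^2-\lambda^2)u_i^2-2(\epsilon^2-\lambda^2\rho)v_iu_i-2\lambda\rho\,\sigma_i(u_i-\rho v_i).$$
The last two terms have mean zero. Their sum is at most $1+3|u_i|$ in absolute value, because $0\le\epsilon^2-\lambda^2\rho\le1$ and $2\lambda\rho\le1$. By (8), Lemma 4 applies. On its event, using $\|u-v\|^2\le2M$,
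$$\epsilon\|u-v\|-\|c^0(u)\|=\frac{\sum_iW_i}{\epsilon\|u-v\|+\|c^0(u)\|}\ge\frac{gM/4}{2\sqrt{2M}}\ge\frac g{12}=3\tau .$$
So $u\in U_{v,\sigma}$ and $\|u-v\|^2\ge m/4$, except with probability $2e^{-g^2m/320}$.

Finally, draw $v$ uniformly. Run the learner, with the same internal randomness and the same $\sigma_t$, on the system given by the right side of (9) for all $u$. Its control $\bar u_t$ in this run is independent of $(v,\sigma_t)$. Except with probability $2Te^{-g^2m/320}$, every $\bar u_t$ therefore lies in $U_{v,\sigma_t}$ and satisfies $\|\bar u_t-v\|^2\ge m/4$. On that event the two systems return the same values and derivatives at each $\bar u_t$, so $u_t=\bar u_t$ for all $t\le T$ by induction. The stated bound holds on average over $v$, and hence for some $v$. ■

The example is not special to horizon one. Let $s_{j+1}=s_j+F_{v,\sigma}(u_j)$ and $s_0=0$, with $\sigma$ drawn once per episode. Under a constant policy $\theta$, the Jacobians at all lags have the form $D(I+E)$ of [8], with one $D$ per episode. An episode reveals only $F_{v,\sigma}(\theta)$. Search over constant policies therefore needs exponentially many episodes at every horizon.

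### B. Learners That Do Not Explore

PGSD adds no exploration noise to its controls. Against any deterministic learner, time-varying linear systems are already hard above $\epsilon_{\rm det}$.

*Theorem 4:* Let $\epsilon_{\rm det}<\epsilon<1$, $g=\epsilon^2-\epsilon_{\rm det}^2$ and $T<\frac12e^{g^2m/320}$. For every deterministic learner that observes only the states and errors, there is a fixed sequence of maps $F_t(u)=D_t(I+E_t)(u-v)$ satisfying (1), with $v\in\{\pm1\}^m$, on which $\|u_t-v\|^2\ge m/4$ for all $t\le T$.

*Proof:* Take $\lambda=\mu$, so that $\rho=\epsilon_{\rm det}^2$. Given $u$ and $v$, let $\sigma_i$ be the sign of $u_i$, with $\sigma_i=1$ if $u_i=0$. Define
$$(r_i,b_i)=\begin{cases}\big(\rho(u_i+\lambda\sigma_i),\ 1-\lambda\sigma_iv_i\big)&\text{if }\lambda|u_i|\le1,\\ \big(u_i,\ 1-v_i/u_i\big)&\text{otherwise.}\end{cases}$$
Then $r=r(u)$ does not depend on $v$, and $b_i\in[1-\lambda,1+\lambda]$. Put $x=u-v$ and $z_i=b_ir_i$. In the first case $z_i-x_i=\rho(1-\lambda|u_i|)(v_i+\lambda\sigma_i)$, and in the second $z_i=x_i$. In both cases
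$$(z_i-x_i)^2\le\rho^2(v_i+\lambda\sigma_i)^2=\rho+2\lambda\rho^2\sigma_iv_i .$$
For uniform $v$, Lemma 4 applies to $W_i=\epsilon^2x_i^2-\rho-2\lambda\rho^2\sigma_iv_i$. On its event, $\|z-x\|\le\epsilon\|x\|$ and $\|x\|^2\ge m/4$.

Give the learner the feedback $y_t=(1+\lambda)r(u_t)$. This determines $u_1,\dots,u_T$ without reference to $v$. By the union bound, some $v$ satisfies both inequalities at every step. Using the $x,z,b$ of step $t$, set
$$E_t=\frac{(z-x)x^T}{\|x\|^2},\qquad D_t=\operatorname{diag}\Big(\frac{1+\lambda}{b_i}\Big).$$
Then (1) holds, and $F_t(u_t)=D_tz=(1+\lambda)r(u_t)$ is the feedback that was given. ■

### C. The Two Gradient Methods

For a constant policy and horizon one, PGSD and the true policy gradient are, respectively,
$$\theta\leftarrow\theta-\alpha_tF_t(\theta)\qquad\text{and}\qquad\theta\leftarrow\theta-\alpha_tF_t'(\theta)^TF_t(\theta).$$

*Theorem 5:* Consider realizable $(\epsilon,\kappa)$-systems with constant policies.

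(a) If $\epsilon<\epsilon_{\rm SD}$, PGSD with a small enough constant step converges geometrically to $\theta^\star$ from every start. If $\epsilon>\epsilon_{\rm SD}$ and $m$ is large, there is an i.i.d. linear system on which PGSD started at $0$ has $\mathbb E\|\theta_t-\theta^\star\|\to\infty$, for all deterministic steps $\alpha_t>0$ with $\sum_t\alpha_t=\infty$.

(b) If $\epsilon<\epsilon_{\rm PG}$, the true policy gradient converges in the same sense. If $\epsilon>\epsilon_{\rm PG}$, there is a smooth i.i.d. system with $m=2$ whose expected cost has a strict local minimum of positive cost.

*Proof:* Write $x=\theta-\theta^\star$. Both update directions have norm at most $4\kappa^2\|x\|$. For geometric convergence, it thus suffices to bound their inner product with $x$ below by a fixed positive multiple of $\|x\|^2$.

(a) By (2) and (3), $\langle x,F_t(\theta)\rangle\ge(\epsilon_{\rm SD}-\epsilon)\|x\|\|D_tx\|$. Since $\|D_tx\|\ge\|x\|$, this proves convergence.

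For the example, let $D_t$ equal $\kappa$ on a uniformly random set of $\lfloor m/(1+\kappa)\rfloor$ coordinates, and $1$ elsewhere. Let $d_1$ and $d_2$ be the mean and the mean square of its diagonal entries. As $m\to\infty$, $d_1\to2\kappa/(1+\kappa)$ and $d_2\to\kappa$. So $\zeta=\epsilon\sqrt{d_2}-d_1$ is positive for large $m$. With $\mathbf 1$ the all-ones vector, take $\theta^\star=-\mathbf 1$ and $F_t(\theta)=A_tx$, where
$$A_t=D_t\Big(I-\epsilon\,\frac{D_t\mathbf 1\mathbf 1^T}{\sqrt m\,\|D_t\mathbf 1\|}\Big).$$
Then $\mathbb E[A_t]\mathbf 1=-\zeta\mathbf 1$, and by independence $\mathbb Ex_{T+1}=\prod_{t\le T}(1+\alpha_t\zeta)\,\mathbf 1$. This diverges.

(b) The vectors $z=G_t(\theta)$ and $z'=G_t'(\theta)x$ are both within $\epsilon\|x\|$ of $x$. Each therefore makes an angle of at most $\arcsin\epsilon$ with $x$, and their unit vectors satisfy $\|\hat z-\hat z'\|\le2\epsilon$. Hence
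$$4\langle D_t\hat z,D_t\hat z'\rangle=\|D_t(\hat z+\hat z')\|^2-\|D_t(\hat z-\hat z')\|^2\ge4(1-\epsilon^2)-4\kappa^2\epsilon^2 .$$
For $\epsilon<\epsilon_{\rm PG}$ this gives $\langle x,F_t'^TF_t\rangle=\langle D_tz',D_tz\rangle\ge(1-\epsilon)^2\big(1-(1+\kappa^2)\epsilon^2\big)\|x\|^2$, which proves convergence.

For the example, take $D=\operatorname{diag}(1,\kappa)$, $\theta^\star=0$, $\bar\theta=(1,0)^T$ and
$$z_\pm=\frac{(\kappa^2,\pm\kappa)^T}{1+\kappa^2},\qquad E_\pm=(z_\mp-\bar\theta)\bar\theta^T .$$
Then $\|z_\pm-\bar\theta\|=\|E_\pm\|_2=\epsilon_{\rm PG}$. Apply Lemma 3 to $c^0_\pm(u)=z_\pm-\bar\theta+E_\pm(u-\bar\theta)$, with $v=0$ and $\tau=(\epsilon-\epsilon_{\rm PG})/3$. Let $F_t(u)=D(u+c_\pm(u))$, with a uniformly random sign.

Near $\bar\theta$ both maps are affine and invertible, so the expected cost is a strictly convex quadratic there. Its gradient at $\bar\theta$ is twice the average of the two vectors
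$$(I+E_\pm)^TD^2z_\pm=\Big(0,\ \pm\frac{\kappa^3}{1+\kappa^2}\Big)^T,$$
which is zero. The cost at $\bar\theta$ is $\|Dz_+\|^2>0$. ■

Since $\epsilon_{\rm PG}<\epsilon_{\rm SD}$ for every $\kappa$, the signed derivative tolerates strictly more coupling in this setting than the gradient it approximates. Note also that if $D_t=D$ is fixed and the policy is constant, then $\langle D^{-1}x,F_t(\theta)\rangle\ge(1-\epsilon)\|x\|^2$. PGSD with small steps then contracts $x^TD^{-1}x$ for every $\epsilon<1$. The barrier in Theorem 3 is therefore caused by the variation of the gains.

## V. Related Work

The closest work is that of Kolter and Ng [8], from which we take the signed derivative, the factorization (1) and the sign update of Theorem 2. It builds on the use of inaccurate models for local policy improvement by Abbeel, Quigley and Ng [1]. The theorem in [8] covers longer horizons and control penalties, which our positive results do not. It assumes a single $D$, so our examples do not contradict it. We know of no earlier work that determines the tolerable coupling under varying gains.

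The expressions $\epsilon_{\rm SD}$ and $\epsilon_{\rm PG}$ come from classical matrix inequalities. The convergence half of Theorem 5(a) is essentially Gustafson's angle criterion for positivity of an operator product [5], and that of Theorem 5(b) is a form of Wielandt's inequality. We include them to compare with Theorems 1, 3 and 4.

There is an active literature on gradient methods with relative error, including the worst-case analysis of Vernimmen and Glineur [13] and the lower bounds of Vasin and Gasnikov [12] for linear-span methods. That work bounds the error in a single norm and studies convergence rates. Here a Euclidean relative error is composed with an unknown, changing scaling of each coordinate, and the question is whether efficient learning is possible at all. Sharp limits caused by random gains also appear in the uncertainty threshold principle of Athans, Ku and Gershwin [2] and the control capacity of Ranade and Sahai [10]. Those results concern the stabilization of scalar systems with known statistics, whereas in our examples a perfect controller exists and is hard to find.

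Several of our tools are borrowed. Exponential weights with importance-weighted losses follow Auer et al. [3]. Recovering a magnitude from a randomly shifted sign is the idea of dithering [4]. Paes Leme, Podimata and Schneider [9] handle corrupted scalar sign feedback by maintaining a density over parameters and querying a generalized median. Lemma 1 plays the role of that median for a coupling budget shared among controls. Hiding an optimum behind answers that are independent of it at almost every query is a standard lower-bound method, used for erroneous oracles by Singer and Vondrák [11].

## VI. Conclusion

In this paper we found how much coupling can be tolerated in realizable one-step tracking when only the signed derivative is known and the gains vary by a factor $\kappa$. The tolerance of PGSD decays like $2/\sqrt\kappa$. The best possible tolerance never falls below $0.786\ldots$, and for large $\kappa$ it equals that value and is attained using only the signs of the errors. Beyond it, even exact Jacobians do not prevent exponentially slow learning.

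We have not optimized the dependence on $\delta$, and we have not treated gains that depend on the current control. It also remains open whether, for large $\kappa$, the range between $1/\sqrt2$ and $\epsilon_{\rm gold}$ can be covered in time polynomial in the number of features.

## References

[1] Pieter Abbeel, Morgan Quigley, and Andrew Y. Ng. Using inaccurate models in reinforcement learning. In *Proceedings of the International Conference on Machine Learning*, 2006.

[2] Michael Athans, Richard Ku, and Stanley B. Gershwin. The uncertainty threshold principle: Some fundamental limitations of optimal decision making under dynamic uncertainty. *IEEE Transactions on Automatic Control*, 22(3):491–495, 1977.

[3] Peter Auer, Nicolò Cesa-Bianchi, Yoav Freund, and Robert E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

[4] Robert M. Gray and Thomas G. Stockham. Dithered quantizers. *IEEE Transactions on Information Theory*, 39(3):805–812, 1993.

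[5] Karl Gustafson. The angle of an operator and positive operator products. *Bulletin of the American Mathematical Society*, 74:488–492, 1968.

[6] Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[7] M. D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae*, 22:77–108, 1934.

[8] J. Zico Kolter and Andrew Y. Ng. Policy search via the signed derivative. In *Robotics: Science and Systems V*, 2009.

[9] Renato Paes Leme, Chara Podimata, and Jon Schneider. Corruption-robust contextual search through density updates. In *Proceedings of the Conference on Learning Theory*, 2022. Extended version, arXiv:2206.07528.

[10] Gireeja Ranade and Anant Sahai. Control capacity. arXiv:1701.04187, 2017.

[11] Yaron Singer and Jan Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. In *Neural Information Processing Systems 28*, 2015.

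[12] Artem Vasin and Alexander Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643, 2026.

[13] Pierre Vernimmen and François Glineur. Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. arXiv:2506.17145, 2025.
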